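# The Competitive Ratio of Thompson Sampling for Mistakes in Bandits with Graph Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare Thompson sampling under graph feedback with the Bayes-optimal policy for the given graph, prior and horizon. We assume independent arms, a unique best arm, and a fixed graph in which every arm reveals its own reward. The loss is the expected number of mistakes, that is, plays of a suboptimal arm. On every graph, directed or not, the worst ratio between the two policies over all priors and horizons lies between $2(\sigma-1)$ and $4\sigma$. For an undirected graph, $\sigma$ is the size of the largest independent set inside a single neighbourhood. We then give a simple variant of Thompson sampling whose ratio is $O(\log^2K)$ on every graph with $K$ arms. On undirected graphs it needs no advance knowledge of the graph. A worst-case ratio of order $\log K$ is unavoidable for policies that are not given the graph, and also for polynomial-time policies unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

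## 1 Introduction

In many sequential decision problems, a choice reveals more than its own outcome. An offer made to one member of a social network, for example, may also show how her friends would have responded. Graph feedback models this by placing the arms on the vertices of a graph and letting each play reveal the rewards of the neighbouring arms.

Tossou, Dimitrakakis and Dubhashi (2017) proposed Thompson sampling for this model, under the name TS-N, and bounded its Bayesian regret through the clique cover number. The algorithm never consults the graph when it chooses an arm. The Bayes-optimal policy does. It may play an arm that it knows to be bad in order to observe many others, and it plans with the horizon in mind. Worst-case regret bounds do not say how much is lost by giving this up on the problem actually at hand. To answer that, one needs a lower bound for each individual prior.

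We answer the question when the arms are independent, the graph is fixed, and the loss is the number of suboptimal plays. The price of using TS-N is governed by the *local independence number* $\sigma$. For every prior and horizon, TS-N makes at most $4\sigma$ times as many expected mistakes as any other policy. On no graph can this factor be lowered below $2(\sigma-1)$. The factor is therefore constant on disjoint unions of cliques, line graphs and unit disk graphs, whatever their size, while on a star it is linear in the number of arms.

Almost all of this loss can be avoided. Tossou et al. also suggested moving from the sampled arm to one of its neighbours. We give a rule for choosing the neighbour that reduces the factor to $O(\log^2K)$ on every graph. It costs one posterior sample and one pass over a neighbourhood per step.

## 2 Setting

### 2.1 The stochastic bandit model

The set of arms is $V=\{1,\dots,K\}$, with $K\ge2$. Arm $a$ has an unknown reward distribution $\theta_a$ on $[0,1]$, with mean $\mu_a$. Unless stated otherwise, every prior satisfies two conditions.

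1. The distributions $\theta_1,\dots,\theta_K$ are independent. Given them, the rewards $Y_{t,a}\sim\theta_a$ are independent across rounds and arms.
2. The best arm $A^*=\arg\max_a\mu_a$ is almost surely unique.

The marginal priors are otherwise arbitrary. A policy $\pi$ that plays $A_1,A_2,\dots$ has expected number of *mistakes*

$$M_T(\pi)=\sum_{t=1}^T\mathbb P(A_t\ne A^*).$$

Let $M_T^*$ be the infimum of $M_T(\pi)$ over all policies, which may depend on the graph, the prior and the horizon $T$. The *competitive ratio* of an algorithm on a graph is the least $\rho$ such that it makes at most $\rho M_T^*$ expected mistakes for every prior and every $T$.

### 2.2 The graph feedback model

The graph $G$ is fixed and may be directed. Playing $a$ reveals the names and rewards of the arms in its neighbourhood $N_a$, and always $a\in N_a$. The arms that reveal $a$ form the set $N_a^-=\{u:a\in N_u\}$. In an undirected graph $N_a^-=N_a$.

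Let $d\le K$ be the largest size of any $N_a$ or $N_a^-$. For a nonnegative vector $x$ indexed by arms, write $x(J)=\sum_{a\in J}x_a$ and $|x|=x(V)$.

**Definition 2.1 (Local independence number).** A *chain* is a sequence of arms $v_1,\dots,v_k$ in which no arm reveals a later one: $v_j\notin N_{v_i}$ whenever $i<j$. The number $\sigma=\sigma(G)$ is the greatest length of a chain contained in a single neighbourhood $N_u$.

In an undirected graph, chains are independent sets. Then $\sigma$ is the largest number of leaves of an induced star, or $1$ if there are no edges. It is at most the independence number, and hence at most the clique cover number. It equals $1$ for both the empty and the complete graph.

## 3 Related work and our contribution

Graph feedback was introduced by Mannor and Shamir (2011), and its stochastic version by Caron et al. (2012). Liu, Zheng and Shroff (2018) improved the bound of Tossou et al. by replacing the clique cover number with the independence number, or with the size of the largest acyclic subgraph in the directed case. Lykouris, Tardos and Wali (2020) proved gap-dependent bounds for Thompson sampling. Cohen, Hazan and Koren (2016) studied graphs that are never disclosed, and Eldowa et al. (2023) sharpened the minimax rates. Buccapatnam, Eryilmaz and Shroff (2014) related the asymptotic regret on a fixed instance to a covering program. None of these works compares an algorithm with the Bayes-optimal policy for a given prior.

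Such comparisons are known without side observations. Guha and Munagala (2014) proved that Thompson sampling is 2-competitive for mistakes in special cases, including two arms, and conjectured this for any number of independent arms. Sellke and Valiant (2026) proved the conjecture, and theirs is the closest result to ours. It requires each arm to evolve only when it is played, which fails as soon as the graph has an edge. On the empty graph their constant 2 is sharper than our 4. We do not use their theorem.

Several of our tools have earlier sources. The step-by-step comparison with a competing policy goes back to Guha and Munagala. The symmetry between the true parameter and a posterior sample underlies the analysis of Russo and Van Roy (2016). Our grouping of plays into chains is related to the layering argument of Lykouris et al. Our neighbour rule adapts the multiplicative updates and randomised rounding of online set cover (Alon et al. 2009; Buchbinder and Naor 2009).

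**Contributions.** For mistakes, in the setting of Section 2:

1. We show that the competitive ratio of TS-N lies between $2(\sigma-1)$ and $4\sigma$ on every graph (Theorem 4.3).
2. We give a variant with competitive ratio $O(\min\{\sigma,\log^2(4d)\})$ on every graph (Theorem 4.7).
3. We prove worst-case lower bounds of order $\log K$ for policies that are not given the graph and, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for polynomial-time policies. If the graph may change without notice, the lower bound becomes linear in $K$ (Theorem 5.2).

## 4 Algorithms and analysis

Both algorithms proceed in *steps*. Step $t$ begins by drawing an arm $I_t$ from the posterior distribution of $A^*$ and playing it. Further plays may follow within the same step. We call any policy of this form a *sampling policy*.

### 4.1 The TS-N policy

In TS-N, every step is a single round.

> **Algorithm 1: TS-N** (Tossou et al. 2017). For $t=1,2,\dots$:
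> 1. Sample the means from the posterior, and let $I_t$ be the arm with the largest sample.
> 2. Play $I_t$ and update the posterior of every arm in $N_{I_t}$.

### 4.2 The TS-CoverN policy

Our variant makes a second play whenever $I_t$ is not one of the most frequently sampled arms so far. This play is chosen among the arms that reveal $I_t$. Weights $z_u$ steer the choice towards arms that would also have served earlier steps.

> **Algorithm 2: TS-CoverN.** Set $R_a=z_a=0$ for all $a$. For $t=1,2,\dots$:
> 1. Draw $I=I_t$ as in Algorithm 1 and play it.
> 2. If $R_I<\max_aR_a$, define a distribution on $N_I^-$ by
> $$q_u=\frac1{2|N_I^-|}+\frac{z_u}{2z(N_I^-)},$$
> taking $q$ uniform if $z(N_I^-)=0$. Play an arm drawn from $q$ in the next round, and set $z\leftarrow z+q$.
> 3. Increase $R_I$ by one and update the posterior with all new observations.

The only information needed about the graph is $N_I^-$, and only after $I$ has been played. In an undirected graph, that play has just revealed it. In a directed graph, we assume it is supplied.

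### 4.3 An exchange argument

We may generate the rewards in advance, so that the $n$th observation of arm $a$ is $X_{a,n}$. By independence, this does not change the joint law of the parameters and the history under any policy.

Give arm $a$ the *score* $S_a=(\mu_a,\zeta_a)$, where the $\zeta_a$ are independent uniform variables that are never observed. Scores are ordered lexicographically, so $A^*$ is the arm with the largest score. The *records* $\xi_a=(S_a,X_{a,1},X_{a,2},\dots)$ are independent.

Fix a sampling policy. Let $h_t$ be its history before step $t$, including $I_1,\dots,I_{t-1}$. Let $n_t(a)$ be the number of observations of $a$ in $h_t$. The policy depends on the records only through its observations. Hence, given $h_t$, the records remain independent, and $\xi_a$ follows its prior conditioned on its first $n_t(a)$ observations.

Let $\tilde\xi$ be a conditionally independent copy of $\xi$ given $h_t$, with scores $\tilde S_a$. We realise $I_t$ as the arm with the largest $\tilde S_a$. Almost surely, the $2K$ scores are distinct and both copies agree with the observations in $h_t$. We discard the null set where this fails.

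Fix also a competing policy $\pi$. By conditioning on its random seed, we may assume it is deterministic. We run it on the same records $\xi$. Let $B_s$ be its arm in round $s$, and let $m_s(a)$ be its number of observations of $a$ before round $s$.

For a fixed step $t$, an *outcome* is a value of $(h_t,\xi,\tilde\xi)$, possibly together with an independent auxiliary variable. To *swap* an arm $a$ is to exchange $\xi_a$ and $\tilde\xi_a$, leaving the rest of the outcome alone. Swaps preserve the law of the outcome. They also leave the first $n_t(a)$ observations of $a$ unchanged, so

$$\text{if }m_s(a)\le n_t(a)\text{ for every swapped arm }a,\text{ then }B_1,\dots,B_s\text{ are unchanged.}\tag{4.1}$$

Call two outcomes *twins* if, for some $i\ne j$, they differ by swapping both $i$ and $j$, and $(I_t,A^*)$ equals $(i,j)$ at one and $(j,i)$ at the other.

**Proposition 4.1.** If an event $F$ contains at least one member of every pair of twins, then $\mathbb P(I_t\ne A^*)\le4\,\mathbb P(F)$.

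*Proof.* For $i\ne j$, let $C_{ij}$ be the event that the two largest of the $2K$ scores are $\tilde S_i$ and $S_j$, in either order. These events are disjoint, and $(I_t,A^*)=(i,j)$ on $C_{ij}$.

If the two largest scores belong to the same arm, then $I_t=A^*$. Otherwise, for some pair $\{i,j\}$, they consist of one of $S_i,\tilde S_i$ and one of $S_j,\tilde S_j$. Swaps show that these four possibilities are equally likely, and two of them are $C_{ij}$ and $C_{ji}$. Summing over ordered pairs,

$$\mathbb P(I_t\ne A^*)\le2\sum_{i\ne j}\mathbb P(C_{ij}).$$

Swapping $i$ and $j$ sends each outcome in $C_{ij}$ to a twin in $C_{ji}$. Therefore

$$\mathbb P(C_{ij})\le\mathbb P(F\cap C_{ij})+\mathbb P(F\cap C_{ji}).$$

The right-hand sides sum to at most $2\,\mathbb P(F)$. ∎

### 4.4 Analysis of the TS-N policy

We charge each step of TS-N to one of the competitor's first $T$ rounds. That round will be early enough that the competitor has seen no more of the sampled arm than TS-N has.

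Each round $s\le T$ carries a set $D_s$, initially $N_{B_s}$. The round is *live* while $D_s\ne\emptyset$. For $t=1,\dots,T$, do the following.

- Let the *window* consist of the first $T-t+1$ live rounds.
- For each arm $a$, let $\tau_t(a)$ be the first round $s$ in the window with $a\in D_s\cup\{B_s\}$. If there is none, let $\tau_t(a)$ be the last round in the window.
- Charge step $t$ to round $s=\tau_t(I_t)$, and replace $D_s$ by $D_s\setminus N_{I_t}$.

At most one round dies per step. Thus there are always enough live rounds, and each window is contained in the previous one.

**Lemma 4.2.** For TS-N, this construction has the following properties.

(a) Every round is charged at most $\sigma$ times.

(b) $m_{\tau_t(a)}(a)\le n_t(a)$.

(c) If $B_{\tau_t(a)}=b$, then $\tau_t(b)\le\tau_t(a)$.

(d) Whether $\tau_t(a)=s$ is determined by $I_1,\dots,I_{t-1}$ and $B_1,\dots,B_s$.

*Proof.* (a) Suppose round $s$ is charged at steps $t_1<\dots<t_k$, and let $l<k$. Round $s$ is still in the window after step $t_l$. It was therefore not last in the window at that step, since the $T-t_l$ live rounds before it would then fill the next window. Also $I_{t_l}\ne B_s$, since otherwise $D_s$ would have been emptied. Hence $I_{t_l}\in D_s$ at the start of step $t_l$.

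Choose any $a\in D_s$ at the start of step $t_k$. Each charge removed the neighbourhood of its arm from $D_s$. So $I_{t_1},\dots,I_{t_{k-1}},a$ is a chain in $N_{B_s}$, and $k\le\sigma$.

(b) Let $r<\tau_t(a)$ be a round with $a\in N_{B_r}$. At step $t$ we have $a\notin D_r$, since otherwise $r$ would be in the window and $\tau_t(a)\le r$. So some earlier step was charged to $r$ and removed $a$ from $D_r$. That step observed $a$, and different rounds $r$ give different steps.

(c) The round $\tau_t(a)$ is in the window and qualifies for $b$.

(d) Given $B_1,\dots,B_s$, the current sets $D_1,\dots,D_s$ determine which of the first $s$ rounds are live, and their ranks among the live rounds. They therefore determine whether $\tau_t(a)=r$, for every $a$ and every $r\le s$. Together with $I_t$, they also determine their own updated values. The claim follows by induction on $t$. ∎

**Theorem 4.3.** For every graph, every prior as in Section 2.1, every horizon $T$ and every policy $\pi$,

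$$M_T(\text{TS-N})\le4\sigma(G)\,M_T(\pi).$$

Conversely, on every graph the competitive ratio of TS-N is at least $2(\sigma(G)-1)$.

*Proof of the upper bound.* Let $F_t$ be the event that step $t$ is charged to a mistake of the competitor, that is, $B_{\tau_t(I_t)}\ne A^*$.

Consider two twins with arms $i,j$, and evaluate $s=\min\{\tau_t(i),\tau_t(j)\}$ at one of them. By Lemma 4.2(b) and (4.1), the arms $B_1,\dots,B_s$ are the same at both twins. By Lemma 4.2(d), both twins then have the same minimum $s$, attained by the same members of $\{i,j\}$. Name the arms so that $\tau_t(i)=s$.

At the twin with $(I_t,A^*)=(i,j)$, the charged round is $s$. This twin lies in $F_t$ unless $B_s=j$. If $B_s=j$, then $\tau_t(j)=s$ by Lemma 4.2(c). In that case the other twin also charges round $s$, and there $B_s=j\ne i=A^*$.

So $F_t$ contains one of the two twins. Proposition 4.1 and Lemma 4.2(a) give

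$$M_T(\text{TS-N})\le4\sum_{t=1}^T\mathbb P(F_t)\le4\sigma\sum_{s=1}^T\mathbb P(B_s\ne A^*)=4\sigma M_T(\pi).$$

*Proof of the lower bound.* Assume $\sigma\ge2$, and take a chain $v_0,\dots,v_{\sigma-1}$ in some $N_u$. Let all rewards equal their means. Arm $v_0$ has mean $1/2$. Independently for each $k\ge1$, arm $v_k$ has mean $1/2+k/(2\sigma)$ with probability $\varepsilon^k$, and mean $0$ otherwise. All other arms have mean $0$. One play of $u$ identifies the best arm, so $M_T^*\le1$.

For $1\le k<\sigma$, say that TS-N is in state $k$ if it has seen that $v_1,\dots,v_{k-1}$ have mean $0$ and has not observed $v_k,\dots,v_{\sigma-1}$. It starts in state 1. In state $k$, the posterior probability that $A^*\ne v_0$ is $p_k=(1+o(1))\varepsilon^k$ as $\varepsilon\to0$.

Playing $v_0$ reveals nothing new, so the state lasts $1/p_k$ rounds in expectation. In each of these rounds, $I_t$ and $A^*$ are conditionally independent with the same law. The conditional probability of a mistake is therefore at least $2p_k(1-p_k)$.

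With probability $1-o(1)$, the state ends with a play of $v_k$ that returns $0$. This play reveals no later arm of the chain, so it leads to state $k+1$ when $k<\sigma-1$. Summing over the states,

$$\lim_{T\to\infty}M_T(\text{TS-N})\ge2(\sigma-1)-o(1).\qquad∎$$

**Remark (Induced stars).** TS-N has a bounded competitive ratio on a class of undirected graphs if and only if the class excludes some star as an induced subgraph. The ratio is at most 4 on disjoint unions of cliques, 8 on line graphs and 20 on unit disk graphs. On the star with $K$ vertices it is at least $2(K-2)$.

**Remark (Planted partitions).** Suppose an undirected graph is partitioned into $k$ cliques, and each arm has at most $b$ neighbours outside its own clique. Then $\sigma\le\min\{k,b+1\}$. For bounded $b$, the guarantee does not deteriorate as the number of communities grows.

The theorem can also be read as a lower bound for each prior, which can be evaluated by simulating TS-N.

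**Corollary 4.4.** Let $\alpha_t$ be the posterior distribution of $A^*$ at step $t$ of TS-N, and let $\Gamma_T=\sum_{t\le T}\mathbb E\big[1-\sum_a\alpha_t(a)^2\big]$. Then $\Gamma_T/(4\sigma)\le M_T^*\le\Gamma_T$.

*Proof.* Given $h_t$, the arms $I_t$ and $A^*$ are independent with law $\alpha_t$. Hence $\Gamma_T=M_T(\text{TS-N})$. ∎

### 4.5 Analysis of the TS-CoverN policy

We first reduce the analysis of any sampling policy to a covering property. For a vector $x$ of nonnegative integers, say that step $t$ *lags behind* $x$ if

$$n_t(I_t)<x(N_{I_t}^-).$$

In words, the sampled arm has fewer observations than it would receive if each arm $u$ were played $x_u$ times. Let $L(x)$ be the number of steps that lag behind $x$.

**Proposition 4.5.** Suppose a sampling policy satisfies $\mathbb E[L(x)\mid\xi]\le c|x|$ almost surely, for every $x$. Then for every policy $\pi$,

$$\sum_{t=1}^T\mathbb P(I_t\ne A^*)\le(20c+32)\,M_T(\pi).$$

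*Proof.* There are countably many vectors $x$, so the hypothesis also applies when $x$ is a function of $\xi$. Let $x_u$ count the competitor's mistakes on arm $u$ in its first $T$ rounds. Then $\mathbb E|x|=M_T(\pi)$.

When $I_t\ne A^*$, write $\{i,j\}=\{I_t,A^*\}$, and let $\nu_t$ be the smallest of the following numbers:

- $t-1$;
- $n_t(i)$, included only if $i\in N_j$;
- $n_t(j)$, included only if $j\in N_i$.

Using the auxiliary variable, draw $s_t$ uniformly from the integers in $((\nu_t+1)/2,\ \nu_t+1]$. Then $s_t\le t$, and twins have the same $s_t$. Define

$$F_t=\{\text{step }t\text{ lags behind }x\}\cup\{I_t\ne A^*,\ B_{s_t}\ne A^*\}.$$

We check that $F_t$ contains one of any two twins. Let their arms be $i,j$, and put $s=s_t$.

Suppose first that $m_s(i)\le n_t(i)$ and $m_s(j)\le n_t(j)$ at one twin. By (4.1), $B_s$ is the same at both. It cannot equal both $i$ and $j$, so it is a mistake at one of them.

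Otherwise, let $r<s$ be the last round at that twin with $m_r(i)\le n_t(i)$ and $m_r(j)\le n_t(j)$. By (4.1), the twins share $B_1,\dots,B_r$. So one of the two arms, say $i$, satisfies $n_t(i)<m_{r+1}(i)$ at both twins. Since $m_{r+1}(i)\le r\le\nu_t$, the definition of $\nu_t$ forces $i\notin N_j$. At the twin with $(I_t,A^*)=(i,j)$, every round in which the competitor observes $i$ is therefore a mistake. At that twin $x(N_i^-)\ge m_{r+1}(i)>n_t(i)$, so step $t$ lags behind $x$.

It remains to bound how often a given round is drawn. For an integer $k\ge1$, a step with $I_t\ne A^*$ and $\nu_t<k$ falls into one of three cases.

1. We have $t\le k$. There are $k$ such steps.
2. We have $A^*\in N_{I_t}$ and $n_t(A^*)<k$. Each such step observes $A^*$, so there are at most $k$.
3. We have $I_t\in N_{A^*}$ and $n_t(I_t)<k$. Such a step lags behind the vector that equals $k$ at $A^*$ and $0$ elsewhere. Given $\xi$, there are at most $ck$ such steps in expectation.

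Round $s$ can be drawn only if $s\le\nu_t+1<2s$, and it is then drawn with probability at most $2/s$. Taking $k=2s$ gives

$$\mathbb E\big[\#\{t:I_t\ne A^*,\ s_t=s\}\mid\xi\big]\le4(c+2).$$

The event $B_s\ne A^*$ is determined by $\xi$. Hence

$$\sum_{t=1}^T\mathbb P(F_t)\le c\,M_T(\pi)+4(c+2)\,M_T(\pi),$$

and Proposition 4.1 completes the proof. ∎

**Lemma 4.6.** TS-CoverN satisfies the hypothesis of Proposition 4.5 with $c=\min\{\sigma,\ 13\ln^2(4d)\}$.

*Proof.* Fix $x$ and condition on $\xi$.

For the first bound, place $x_u$ tokens on each arm $u$, and go through the lagging steps in order. If step $t$ lags, then fewer than $x(N_{I_t}^-)$ earlier steps $r$ have $I_t\in N_{I_r}$. We can therefore assign to $t$ a token in $N_{I_t}^-$ that was assigned to none of those steps. The sampled arms of the steps sharing a token on $u$ form a chain in $N_u$. Hence $L(x)\le\sigma|x|$.

For the second bound, put $\ell=\ln(4d)$ and $y=2\ell x$. Every nonzero entry of $y$ exceeds $1$. Call a step *long* if it makes a second play, and *short* otherwise. We sort the lagging steps into four classes, writing $I=I_t$ and evaluating $z$ at the start of the step.

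*Short steps.* The quantity $\max_aR_a$ grows by one at each short step and is unchanged at long steps. At the $k$th short step, therefore, $n_t(I)\ge R_I=k-1$. At most $|x|$ short steps lag.

*Long steps with $z(N_I^-)\ge y(N_I^-)$.* Fix an arm $a$ with $k=x(N_a^-)\ge1$, and let $Q$ count the second plays made so far in $N_a^-$. Each of them observes $a$, so $Q\le n_t(a)$.

At every long step, $z(N_a^-)$ grows by the conditional probability $p$ that $Q$ grows. Since $1-p/2\le e^{-p/2}$, the process $2^{-Q}\exp(z(N_a^-)/2)$ is a nonnegative supermartingale starting at 1. At a lagging step of this class with $I=a$, its value is at least $2^{1-k}(4d)^k$. By the maximal inequality, such a step occurs with probability at most $2^{k-1}(4d)^{-k}$.

At most $k\le2^{k-1}$ lagging steps have $I=a$, because each observes $a$. So arm $a$ contributes at most $4^{k-1}(4d)^{-k}\le1/(4d)$ steps in expectation. At most $d|x|$ arms have $x(N_a^-)\ge1$. The expected size of this class is thus at most $|x|/4$.

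*Long steps in which some $u\in N_I^-$ has $z_u<y_u/d$.* Such a step raises $z_u$ by at least $1/(2d)$. For each $u$, this can happen at most $\lceil2y_u\rceil\le3y_u$ times. The class has at most $3|y|$ steps.

*The remaining long steps.* Consider the potential

$$\Phi=\sum_{u:\,y_u>0}y_u\ln\Big(\min\big\{3,\ \max\{1/d,\ z_u/y_u\}\big\}\Big).$$

It never decreases, and its total increase is at most $|y|\ln(3d)$.

At a lagging step of this class, $\bar y=y(N_I^-)$ satisfies $\bar y\ge1$ and $\bar y>z(N_I^-)$. Moreover $z_u\ge y_u/d$ throughout $N_I^-$. Let $J=\{u\in N_I^-:z_u<2y_u\}$. The other arms of $N_I^-$ have total $y$-weight at most $z(N_I^-)/2$, so $y(J)\ge\bar y/2$.

For $u\in J$, the ratio $z_u/y_u$ starts in $[1/d,2)$ and is multiplied by at least $1+1/(2\bar y)$. This factor is at most $3/2$, so the truncation at 3 does not cut off the corresponding gain. Since $\ln(1+v)\ge4v/5$ on $[0,1/2]$, the potential grows by at least

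$$\frac{\bar y}2\ln\Big(1+\frac1{2\bar y}\Big)\ge\frac15.$$

The class therefore has at most $5|y|\ln(3d)$ steps.

Adding the four bounds and using $\ell\ge\ln4$,

$$\mathbb E[L(x)\mid\xi]\le\Big(\tfrac54+2\ell\big(3+5\ln(3d)\big)\Big)|x|\le13\ell^2|x|.\qquad∎$$

**Theorem 4.7.** For every graph, every prior as in Section 2.1, every horizon $T$ and every policy $\pi$,

$$M_T(\text{TS-CoverN})\le\Big(40\min\{\sigma,\ 13\ln^2(4d)\}+64\Big)\,M_T(\pi).$$

*Proof.* Let $W$ count the steps $t\le T$ with $I_t\ne A^*$. After $T$ steps, the number of short steps is $\max_aR_a\ge R_{A^*}=T-W$. So there are at most $W$ long steps, and the first $T$ steps contain at most $2W$ mistakes. These steps include the first $T$ rounds. Proposition 4.5 and Lemma 4.6 give the required bound on $\mathbb EW$. ∎

**Remark (Discounting).** Neither algorithm uses the horizon. A geometrically discounted count of mistakes is a nonnegative combination of the quantities $M_T$, so both upper bounds hold for it as well.

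## 5 Lower bounds

We now show that a logarithmic factor is necessary, and that the graph must be fixed. All the bounds use the same prior.

There are $K=n+1$ arms, labelled $0,\dots,n$, and rewards equal their means. Arm 0 is isolated and has mean $1/2$. Independently, each arm $v\ge1$ has mean $1/2+v/(2n)$ with probability $\varepsilon=n^{-3}$, and mean $0$ otherwise. The horizon is $T=n^3$.

The *null run* of a policy is its run when arms $1,\dots,n$ all have mean 0. In this run, let $w$ be the total number of plays of those arms. Let $C$ be the set of them that are played, and $U$ the set of them that are never observed.

**Lemma 5.1.** Every policy satisfies $M_T(\pi)\ge(1-n^{-2})\,\mathbb E[w+|U|]$, whether the graph is fixed or changes with time.

*Proof.* With probability $(1-\varepsilon)^n$, the actual run is the null run, which makes $w$ mistakes. With probability $\varepsilon(1-\varepsilon)^{n-1}$, a given arm $v$ is the only one of $1,\dots,n$ with positive mean. If also $v\in U$, the run coincides with the null run for the same random seed. It then never plays $v$ and makes $T$ mistakes. Sum over these cases, using $\varepsilon T=1$ and $(1-\varepsilon)^n\ge1-n^{-2}$. ∎

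**Theorem 5.2.** The following hold already for undirected graphs, as $K\to\infty$.

(a) For every policy that knows the prior and horizon but sees only the neighbourhoods of the arms it plays, there is a fixed graph with $M_T(\pi)\ge(\frac12-o(1))\log_2K$ and $M_T^*\le1$.

(b) There is a constant $c_0>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm running in time polynomial in $K$, $T$ and the size of the prior has competitive ratio at most $c_0\ln K$ on all large graphs. This holds even if it is given the graph.

(c) For every policy as in (a), there is a sequence of graphs, each a disjoint union of cliques, on which it makes $(1-o(1))K$ expected mistakes. A policy that knows the sequence makes at most 2.

*Proof.* For (a) and (b), place a fixed graph $H$ on arms $1,\dots,n$, with domination number $\gamma(H)$. Playing a smallest dominating set identifies the best arm, so $M_T^*\le\gamma(H)$. For any policy, $C\cup U$ is a dominating set of $H$ of size at most $w+|U|$.

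(a) Draw $H$ from the Erdős–Rényi model $G(n,1/2)$, and then join a uniformly random vertex $v^*$ to all the others. Thus $\gamma(H)=1$. Put $k=\lfloor\frac12\log_2n\rfloor$. The probability that some set of at most $k$ vertices avoiding $v^*$ dominates $H$ is at most

$$n^k(1-2^{-k})^{n-k-1}=o(1).$$

Playing $l-1$ distinct vertices other than $v$ exposes only $l-1$ of the possible edges at $v$. Given $v^*=v$, such a history is at most $2^{l-1}$ times as likely as under $G(n,1/2)$. Averaging over $v$, the probability that $v^*$ is the $l$th distinct vertex of $H$ played is at most $2^{l-1}/n$. So $v^*$ is among the first $k$ with probability at most $2^k/n=o(1)$.

Suppose $|C\cup U|\le k$. Then $C$ is nonempty, so $v^*$ is observed and $v^*\notin U$. Hence either $C\cup U$ is a small dominating set avoiding $v^*$, or $v^*$ is among the first $k$ distinct vertices played. Both events have probability $o(1)$. It follows that $\mathbb E[w+|U|]\ge(1-o(1))k$ on average over $H$, and so for some $H$. Apply Lemma 5.1.

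(b) There is a constant $c_1>0$ such that approximating a minimum dominating set of an $n$-vertex graph within a factor $c_1\ln n$ is NP-hard (Raz and Safra 1997, with the standard reduction from set cover). Take $c_0=c_1/3$.

Given an algorithm as in the statement, simulate its null run. By Lemma 5.1, for large $n$ this yields a dominating set of expected size at most $\frac12c_1\gamma(H)\ln n$. Markov's inequality and repetition give a $c_1\ln n$ approximation with high probability, in polynomial time.

(c) Let the graph be empty except in one round $r$, drawn uniformly from $\{1,\dots,n^2\}$, in which arms $1,\dots,n$ form a clique. A policy that knows $r$ can play arm 0 before round $r$, arm 1 in round $r$, and the best arm afterwards. It makes at most $1+n^2\cdot n\varepsilon=2$ expected mistakes.

Now consider the null run of the given policy when every graph is empty. Mark the first $n$ rounds in which it plays an arm other than 0, or all such rounds if there are fewer. With probability at least $1-1/n$, round $r$ is unmarked. The actual null run then agrees with this one up to the $n$th marked round, or throughout if there is no such round. In either case $w+|U|\ge n$. Thus $\mathbb E[w+|U|]\ge n-1$ for some $r$, and Lemma 5.1 applies. ∎

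Two further restrictions of Theorem 4.3 are also necessary.

**Remark (Mistakes and regret).** If the gap of every suboptimal arm almost surely lies in $[\delta,1]$, our upper bounds carry over to Bayesian regret with an extra factor $1/\delta$. For unrestricted priors, TS-N has no finite ratio for regret on any graph. To see this, take $T=1$ and $\mu_1=1/2$. Let $\mu_2$ be $0$ or $1/2+\eta$ with equal probability, and let all other means be 0. TS-N has regret at least $1/8$, while playing arm 1 has regret $\eta/2$.

**Remark (Dependent arms).** On the empty graph, let a uniformly random arm $A^*<K$ have mean 1. Let arm $K$ have mean $A^*/(2K)$, let the rest have mean 0, and let rewards equal their means. One play of arm $K$ identifies the best arm. TS-N never plays it, and makes $(K-2)/2$ expected mistakes for $T\ge K$.

## 6 Conclusion

For independent arms and a fixed feedback graph, we have determined up to a constant factor how many more mistakes Thompson sampling can make than the Bayes-optimal policy. The answer is the local independence number. A local rule for playing neighbours brings the ratio down to $O(\log^2K)$ on every graph.

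Three questions remain open. The exact ratio of TS-N, between $2(\sigma-1)$ and $4\sigma$, is unknown. A logarithmic gap separates Theorem 4.7 from Theorem 5.2. Finally, we do not know whether some efficient policy has a polylogarithmic competitive ratio for Bayesian regret on every graph and every prior with independent arms.
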